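# ON THE APPROXIMABILITY OF SENSITIVITY ANALYSIS FOR ASYMMETRIC AND MIN-MAX TRAVELING SALESPERSON PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether sensitivity analysis remains as hard as optimization when a small error is allowed. Van Hoesel and Wagelmans [11] and Ghosh and Sierksma [10] proved equivalences of this kind for exact tolerances. We consider the asymmetric traveling salesperson problem with the triangle inequality, which has no polynomial time approximation scheme unless P = NP. We show that, given an optimal tour and a fixed ε > 0, the limits within which the tour stays ε-optimal do have such a scheme. The same tour yields a scheme for every instance that obeys the triangle inequality and differs at a fixed number of cities. This holds even if that instance is served from a depot by a fixed number of salespersons and the longest route is minimized. When no optimal tour is known, the method approximates this min-max problem within any ratio larger than one achievable for a single salesperson. In contrast, if 0 < ε < 1 and the objective is the largest element cost, estimating tolerances within a factor 2 is as hard as exact optimization, provided that costs can be chosen freely and a feasible solution is available.

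**1. Introduction and motivation.** An optimal solution to a hard problem is expensive to obtain, and the data behind it seldom stay fixed. Its owner may want to know how far a cost can drift before the solution becomes poor (tolerance analysis), or what to do once a change has taken place (reoptimization). In both cases the question is whether the work already done can be used again.

For exact answers, the known results are discouraging. Van Hoesel and Wagelmans [11] showed that, under weak assumptions, a polynomial algorithm for the tolerances of a min-sum combinatorial optimization problem (COP) gives one for the COP itself. Ramaswamy *et al.* [17] treated optimal solutions to min-max problems. Ghosh and Sierksma [10] treated ε-optimal solutions to min-max problems, assuming that such solutions can be found in polynomial time. Work on the traveling salesperson problem (TSP) has accordingly bounded tolerances by means of relaxations or lists of best tours (see Libura [14] and Libura *et al.* [15]).

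Approximate answers have been studied mainly in reoptimization. For the symmetric TSP with the triangle inequality, an old optimal tour gives the ratio 3/2 after one city is inserted or deleted [1], and 4/3 after an insertion [2]. After one cost changes it gives 7/5 [7], later improved to 4/3 [3]. For shortest common superstrings, a special asymmetric TSP, Bilò *et al.* [5] obtained ratios close to 8/5 and 13/7 for adding and removing a string. Bilò [4] found polynomial time approximation schemes (PTASs) for reoptimizing Steiner trees. We know of no such scheme for the asymmetric TSP. For $m$ salespersons, symmetric costs and a min-max objective, Frederickson *et al.* [9] turn a ratio $\rho$ for the TSP into the ratio $\rho+1-1/m$. For fixed $m$, a randomized PTAS is known in the Euclidean plane [18].

We use the framework of [10]. An instance of a COP $\Pi$ has a ground set $G$ with costs $c_e\ge0$ and a family of non-empty feasible subsets. The value $z(S)$ of a solution is the sum of its costs in a *min-sum COP*, and the largest of its costs in a *min-max COP*. The optimal value is $z^*$, and $S$ is *ε-optimal* if $z(S)\le(1+\varepsilon)z^*$. We keep costs non-negative, so the tolerances of an ε-optimal solution $S$ are

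$$\beta_e=\sup\{x\ge0: S\text{ is }\varepsilon\text{-optimal after }c_e\leftarrow c_e+x\},$$
$$\alpha_e=\sup\{x\in[0,c_e]: S\text{ is }\varepsilon\text{-optimal after }c_e\leftarrow c_e-x\}.$$

For fixed rational $\varepsilon>0$ and $0<\delta<1$ we consider the following problem.

**Problem** $\mathrm{ASA}_{\varepsilon,\delta}(\Pi)$: Approximate sensitivity analysis of a COP $\Pi$
**Input:** An instance of $\Pi$ and an optimal solution $S$.
**Output:** For each $e\in G$, a value in $[(1-\delta)\alpha_e,\alpha_e]$ and a value in $[(1-\delta)\beta_e,\beta_e]$.

A TSP instance $(V,c)$ has non-negative integer costs $c(u,v)$ on ordered pairs of cities, with $c(v,v)=0$. It is *metric* if $c(u,w)\le c(u,v)+c(v,w)$ for all $u,v,w$. Symmetry is not assumed. A *tour* is a cyclic ordering of $V$. Given a depot $r\in V$, an *$m$-plan* consists of $m$ closed routes from $r$, some possibly empty, that together visit every other city exactly once. Its *value* is the cost of its longest route. Thus a 1-plan is a tour.

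The metric TSP has no PTAS unless P = NP [12]. In this paper we show that one optimal tour removes this barrier for all nearby instances. It gives a PTAS for $m$-plans, with $m$ fixed, in every metric instance obtained by inserting, deleting or changing the costs at a fixed number of cities (Theorem 6). It also makes $\mathrm{ASA}_{\varepsilon,\delta}$ polynomial for the metric TSP (Theorem 8). Without an optimal tour, the method gives the ratio $\rho+\delta$ for metric $m$-plans with $m$ fixed (Theorem 9). For symmetric costs this replaces the bound $5/2-1/m$ of [9] by $3/2+\delta$. For min-max COPs, on the other hand, the hardness found in [10] and [17] survives approximation when $\varepsilon<1$ (Theorem 10).

Our proofs cut the instance at distance levels that few arcs cross, and recover those arcs by dynamic programming. This idea goes back to Blum *et al.* [6], and Traub *et al.* [19] developed it to reduce the symmetric path TSP to the TSP. Li [13] recently obtained such a reduction for asymmetric costs, including the multi-path problem with a fixed number of paths. These reductions inherit the ratio of a TSP algorithm, so they cannot be applied as they stand. We need pieces on which the *old tour* is almost optimal, and must therefore decompose the old solution and the unknown new one together. For the min-max objective we must also control each route separately. As in [4], the old solution is shown to be locally good by transferring improvements back to the old instance.

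**2. Sensitivity analysis.** Up to and including Theorem 5, $(U,c)$ is a metric instance with $n$ cities. We write $x^+=\max\{x,0\}$ and $\Delta(X)=\max\{c(u,v):u,v\in X\}$.

A *path* is a non-empty sequence of distinct cities. Its *interior* is what remains when its first and last cities are deleted. A *path system* $R$ on a non-empty set $X\subseteq U$ is a partition of $X$ into paths. It has $|R|$ paths and total cost $c(R)$. Its *type* is the set of pairs (first city, last city) of its paths. Paths of two systems of the same type are indexed correspondingly. The *excess* of $R$ is $c(R)$ minus the least cost of a system on $X$ of the same type.

For $Y\subseteq X$, the maximal subpaths of $R$ inside $Y$ form a system $R[Y]$ on $Y$. We may replace $R[Y]$ by any system on $Y$ of the same type. This preserves the type of $R$ and all arcs that do not have both ends in $Y$. The same replacement is possible in a tour if $Y$ omits a city, and in a plan if $Y$ omits the depot.

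The first lemma is a form of the tour splitting of [9]. It shows that ends can be changed cheaply in a set of small diameter.

LEMMA 1. *Let $L$ be a path through all of $X$, let $R$ be a path system on $X$, and let $\lambda\ge0$. There is a system $R'$ on $X$, of the same type as $R$, whose interiors can be concatenated into a subsequence of $L$, and which satisfies*

$$\sum_i\bigl(c(R'_i)-\lambda c(R_i)\bigr)^+\le\bigl(c(L)-\lambda c(R)\bigr)^++2|R|\Delta(X).$$

Proof. Paths with a single city are left unchanged. Let $R_1,\dots,R_p$ be the others. If $p=0$ we are done. Otherwise put $x_i=\lambda c(R_i)$ for $i<p$, and $x_p=\lambda c(R_p)+(c(L)-\lambda c(R))^+$. Then $x_1+\dots+x_p\ge c(L)$.

Delete from $L$ the ends of all paths of $R$. By the triangle inequality this does not increase its cost. Assign each remaining city to the smallest $i$ such that its distance from the start, measured along the shortened path, is at most $x_1+\dots+x_i$. The cities assigned to $i$ form a consecutive, possibly empty, block of cost at most $x_i$. Placing this block between the ends of $R_i$ gives a path $R'_i$ of cost at most $x_i+2\Delta(X)$. ∎

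In the next two lemmas $P$ and $Q$ are path systems on $U$, not necessarily of the same type. In the applications $P$ comes from the old solution and $Q$ from the new one. For non-empty $X\subseteq U$ we put

$$\kappa(X)=|P[X]|+|Q[X]|,\qquad w(X)=c(P[X])+c(Q[X]).$$

LEMMA 2. *If $P$ has excess $\gamma$, then every partition $\mathcal X$ of $U$ satisfies*

$$\sum_{X\in\mathcal X}\bigl(c(P[X])-c(Q[X])-2\kappa(X)\Delta(X)\bigr)^+\le\gamma.$$

Proof. Concatenating the paths of $Q[X]$ gives a path of cost at most $c(Q[X])+|Q[X]|\Delta(X)$. Apply Lemma 1 to this path with $R=P[X]$ and $\lambda=0$. We obtain a system of the same type as $P[X]$ and of cost at most $c(Q[X])+2\kappa(X)\Delta(X)$. Substitute it for $P[X]$ in every part whose term in the sum is positive. The type of $P$ is preserved, and its cost falls by at least the whole sum. ∎

We therefore want a partition for which $\sum\kappa(X)\Delta(X)$ is small, and which dynamic programming can reach. Call a partition of $X$ *$K$-bounded* if it arises from $\{X\}$ by repeatedly splitting a set in two, and every set that appears in the process, including $X$ and the final parts, has $\kappa\le K$. The following lemma is the main step.

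LEMMA 3. *Let $1\le h<K$ be integers, and put*

$$g(x)=\tfrac14\bigl(\ln\ln(K+2)-\ln\ln(x+2)\bigr)\qquad(x\ge1).$$

*Every non-empty $X\subseteq U$ with $\kappa(X)\le h$ has a $K$-bounded partition $\mathcal X$ such that*

$$\sum_{Y\in\mathcal X}\kappa(Y)\Delta(Y)\le\frac{w(X)}{g(h)}.$$

Proof. The function $g$ is strictly decreasing, and it is positive exactly when $x<K$. We use induction on $|X|$, for all $h$ at once. Write $w=w(X)$ and $\Delta=\Delta(X)$. If $h\Delta\le w/g(h)$, the partition $\{X\}$ suffices. This covers $|X|=1$. So assume that

$$h\Delta>w/g(h).\tag{1}$$

Choose $u,v\in X$ with $c(u,v)=\Delta$. For each *level* $t=0,\dots,\Delta-1$, let $X_t=\{x\in X:c(u,x)\le t\}$. This set contains $u$ but not $v$. Let $f(t)$ be the number of arcs of $P[X]$ leaving $X_t$ plus the number of arcs of $Q[X]$ leaving $X_t$. Entering arcs are not counted. An arc $(x,y)$ leaves $X_t$ exactly when $c(u,x)\le t<c(u,y)$. By the triangle inequality, this happens for at most $c(x,y)$ levels.

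For an integer $\tau\ge0$, call $t$ *$\tau$-thin* if $f(t)\le\tau$, and let $F(\tau)$ be the sum of $f(t)$ over the $\tau$-thin levels. Suppose that there are such levels, say $t_1<\dots<t_s$. The non-empty sets among

$$X_{t_1},\quad X_{t_2}\setminus X_{t_1},\quad\dots,\quad X_{t_s}\setminus X_{t_{s-1}},\quad X\setminus X_{t_s}$$

will be called *slabs*. They are proper subsets of $X$. An arc counted at a thin level joins different slabs, so

$$0\le\sum_{Y\text{ a slab}}w(Y)\le w-F(\tau).\tag{2}$$

Consider two consecutive visits of a path of $P[X]$ or $Q[X]$ to a slab $X_{t'}\setminus X_t$. In between, the path either uses an arc leaving $X_{t'}$, or enters $X_t$ and must then use an arc leaving $X_t$. Hence this slab has $\kappa\le h+f(t)+f(t')\le h+2\tau$. The same argument, with one level only, applies to the last slab and to each $X_{t_j}$.

It is now enough to find $\tau$ such that a $\tau$-thin level exists and

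$$g(h+2\tau)>0,\qquad\frac{w-F(\tau)}{g(h+2\tau)}\le\frac{w}{g(h)}.\tag{3}$$

Indeed, then $h+2\tau<K$. We split off the slabs one at a time, starting with the last, and apply the induction hypothesis to each slab with $h+2\tau$ in place of $h$. The resulting partition is $K$-bounded, and (2) and (3) give the required bound.

If $f(t)=0$ for some $t$, we take $\tau=0$. Otherwise $f(t)\ge1$ for all $t$, and

$$\sum_{\tau\ge1}\frac{F(\tau)}{\tau(\tau+1)}=\sum_{t=0}^{\Delta-1}f(t)\sum_{\tau\ge f(t)}\frac1{\tau(\tau+1)}=\Delta.\tag{4}$$

For $j\ge1$ put $d_j=g(h+2j-2)-g(h+2j)$. The derivative of $\ln\ln x$ is $1/(x\ln x)$, so

$$d_j\le\frac1{2(h+2j)\ln(h+2j)}\le\frac1{2(h+j)\ln(h+2)}.$$

Moreover,

$$\sum_{j\ge1}\frac1{j(h+j)}=\frac1h\sum_{j=1}^h\frac1j\le\frac{1+\ln h}h<\frac{2\ln(h+2)}h.$$

It follows that

$$\sum_{\tau\ge1}\frac{g(h)-g(h+2\tau)}{\tau(\tau+1)}=\sum_{j\ge1}\frac{d_j}j<\frac1h.\tag{5}$$

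Comparing (4) and (5), we find $\tau\ge1$ with $F(\tau)\ge h\Delta\,(g(h)-g(h+2\tau))$. The right-hand side is positive, so a $\tau$-thin level exists. By (1) and (2),

$$0\le w-F(\tau)<w-\frac w{g(h)}\bigl(g(h)-g(h+2\tau)\bigr)=w\,\frac{g(h+2\tau)}{g(h)}.$$

This gives both parts of (3). ∎

The partition of Lemma 3 depends on $Q$, which is unknown. However, every set involved consists of few pieces of $P$, and such sets can be enumerated.

Fix $P$ and $K$, and call a non-empty set $X$ *simple* if $|P[X]|\le K$. Suppose that a path $L(X)$ through each simple set $X$ is given. Let $R$ be a system on a simple set $X$ with $|R|\le K$. We call $R$ *basic* if its interiors can be concatenated into a subsequence of $L(X)$. We call $R$ *admissible* if it is basic, or if $X$ can be split into two sets $Y,Z$ such that $R[Y]$ and $R[Z]$ are admissible.

For an integer $\theta\ge1$, the *rounded cost* of an arc $(x,y)$ is $\lceil c(x,y)/\theta\rceil$. Rounded costs of paths and systems are sums over their arcs. The *signature* of a system is its type together with the rounded cost of each path.

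LEMMA 4. *Given integers $\theta\ge1$ and $N\ge2$, we can compute with $(nN)^{O(K)}$ operations a table $\mathcal T(X)$ of path systems on each simple set $X$ with the following property. Every admissible system on $X$ of rounded cost at most $N$ has the signature of a member of $\mathcal T(X)$.*

Proof. We use the following algorithm.

ALGORITHM $\mathcal A$
**Input:** $(U,c)$, $P$, $K$, $\theta$, $N$, and the paths $L(X)$.
**Output:** The tables $\mathcal T(X)$.

```
begin
    for each simple set X, in order of non-decreasing size, do
    begin
        C ← the set of basic systems on X;
        for each split of X into simple sets Y and Z,
                each A ∈ T(Y) and each B ∈ T(Z) do
            Add to C all systems on X with at most K paths
                that arise by concatenating paths of A and B;
        Remove from C all systems of rounded cost above N;
        T(X) ← one member of C for each signature occurring in C;
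    end
end.
```

We prove correctness by induction on $|X|$. Basic systems are enumerated directly. Any other admissible $R$ arises by concatenating the paths of admissible systems $R[Y]$ and $R[Z]$, whose rounded costs do not exceed that of $R$. The tables contain systems with the same signatures as these two. Concatenating their paths in the same way produces the signature of $R$.

A simple set is determined by the type of $P[X]$, so there are $n^{O(K)}$ simple sets. A basic system is determined by an ordered list of at most $K$ pairs of ends and the sizes of the interiors, so there are $n^{O(K)}$ basic systems. Each table has $(nN)^{O(K)}$ members, and two members can be combined in $n^{O(K)}$ ways. ∎

The four lemmas yield one list of polynomial size that covers all choices of ends, and all ways of dividing the work among the paths.

THEOREM 5. *Fix $k\ge1$ and $0<\delta\le1$. Let $(U,c)$ be metric, and let a path system $P$ on $U$ with $|P|\le k$ be given. Suppose that either*

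(a) *$\rho=1$ and $\gamma$ is the excess of $P$, or*

(b) *$\gamma=0$, and $\rho\ge1$ is a constant such that a polynomial algorithm finds, on every subset of $U$, a tour of cost at most $\rho$ times the optimum.*

*Then we can compute in polynomial time, without knowing $\gamma$, a list of path systems on $U$ with the following property. For every system $Q$ on $U$ with $|Q|\le k$, the list contains a system $Q'$ of the same type such that*

$$\sum_i\bigl(c(Q'_i)-\rho\,c(Q_i)\bigr)^+\le\gamma+\delta\bigl(c(P)+c(Q)\bigr).\tag{6}$$

Proof. Put

$$K=\bigl\lceil(2k+2)^{\exp(32\rho/\delta)}\bigr\rceil,\qquad N=\lceil4(\rho+1)n/\delta\rceil+n.$$

In case (a), let $L(X)$ be a concatenation of the paths of $P[X]$. In case (b), obtain $L(X)$ by opening the approximate tour on $X$ at any point. Run Algorithm $\mathcal A$ for each power of two $\theta$ with $1\le\theta\le\Delta(U)+1$, and return the union of the tables $\mathcal T(U)$. This takes polynomial time.

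Now fix $Q$, and let $w=c(P)+c(Q)$. We have $\kappa(U)\le2k$ and $g(2k)\ge8\rho/\delta$. Lemma 3 gives a $K$-bounded partition $\mathcal X$ of $U$ with

$$4\rho\sum_{X\in\mathcal X}\kappa(X)\Delta(X)\le\delta w/2.\tag{7}$$

For each $X\in\mathcal X$, apply Lemma 1 to $L(X)$ and $Q[X]$ with $\lambda=\rho$, and substitute the result for $Q[X]$. Call the final system $Q^\circ$.

Every set $Y$ in the splitting process that leads to $\mathcal X$ is simple and is a union of parts. So $Q^\circ[Y]$ has the same type as $Q[Y]$, and in particular at most $K$ paths. On the parts themselves $Q^\circ$ is basic. Hence $Q^\circ$ is admissible.

For a part $X$, write $a=|P[X]|$ and $b=|Q[X]|$. The bound supplied by Lemma 1 is

$$E(X)=\bigl(c(L(X))-\rho\,c(Q[X])\bigr)^++2b\Delta(X).$$

In case (a) we have $c(L(X))\le c(P[X])+a\Delta(X)$, and therefore

$$E(X)\le\bigl(c(P[X])-c(Q[X])-2\kappa(X)\Delta(X)\bigr)^++4\kappa(X)\Delta(X).$$

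In case (b), joining the paths of $Q[X]$ cyclically gives a tour on $X$ of cost at most $c(Q[X])+b\Delta(X)$. Hence $E(X)\le(\rho+2)b\Delta(X)\le4\rho\kappa(X)\Delta(X)$.

The arcs between different parts are the same in $Q^\circ$ and $Q$, and $\rho\ge1$. Using (7), and Lemma 2 in case (a), we obtain

$$\sum_i\bigl(c(Q^\circ_i)-\rho\,c(Q_i)\bigr)^+\le\sum_{X\in\mathcal X}E(X)\le\gamma+\delta w/2.\tag{8}$$

Since $\gamma\le c(P)$, this also gives $c(Q^\circ)\le(\rho+1)w$.

Let $\theta$ be the largest power of two with $n(\theta-1)\le\delta w/2$. This value is tried, because $w\le2n\Delta(U)$. By maximality $\theta>\delta w/(4n)$, so the rounded cost of $Q^\circ$ is at most $c(Q^\circ)/\theta+n\le N$. By Lemma 4, the list contains a system $Q'$ with the signature of $Q^\circ$. If $Q_i^\circ$ has $n_i$ arcs, then $c(Q'_i)\le c(Q^\circ_i)+n_i(\theta-1)$. These additional terms sum to at most $\delta w/2$, and (6) follows from (8). ∎

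We apply Theorem 5 first to reoptimization. Arcs at the changed cities may have arbitrary non-negative costs, and the old tour need not be optimal.

THEOREM 6. *Fix $k,m\ge1$ and $0<\delta\le1$. Let $(V,c)$ and $(V',c')$ be instances, and let $U\subseteq V\cap V'$ satisfy $|V\setminus U|\le k$ and $|V'\setminus U|\le k$. Suppose that $c$ and $c'$ agree on $U$ and are metric there. Let $T$ be a tour of $(V,c)$ whose cost exceeds the optimum by $\gamma$. Let $z'$ be the optimal value of an $m$-plan in $(V',c')$ with a given depot. From the two instances, $U$ and $T$, we can compute in polynomial time an $m$-plan in $(V',c')$ of value at most*

$$z'+\gamma+\delta\bigl(c(T)+z'\bigr).$$

*If $(V',c')$ is metric, the value is also at most $(1+\delta)(z'+\gamma)$. In that case an optimal tour $T$ gives a PTAS.*

Proof. After removing at most one city from $U$ and increasing $k$ by one, we may assume that $U\ne V$ and that $U$ omits the depot. If $U$ is empty, we solve the new instance by enumeration.

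Put $P=T[U]$. This system has at most $k$ paths. Its excess is at most $\gamma$, because any system of the same type can replace it in $T$. Let $R$ be an optimal $m$-plan and put $Q=R[U]$. Then $|Q|\le k+m$ and $c(Q)\le mz'$.

Apply Theorem 5(a) with $k+m$ paths and accuracy $\delta'=\delta/(8k+6m)$. For every listed system with at most $k+m$ paths, try all ways of arranging its paths and the cities of $V'\setminus U$ into an $m$-plan. There is only a constant number of ways. Return the best plan found. One of the plans tried is $R$ with $Q$ replaced by $Q'$. By (6), its value is at most

$$z'+\gamma+\delta'\bigl(c(P)+mz'\bigr).$$

This proves the first bound.

If $(V',c')$ is metric, then traveling via the depot shows that $\Delta(U)\le2z'$. Lemma 2, applied to the partition $\{U\}$, gives $c(P)\le\gamma+mz'+4(2k+m)z'$. Hence $c(P)+mz'\le\gamma+(8k+6m)z'$, which proves the second bound. ∎

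Because symmetry is not needed, Theorem 6 covers sequencing problems outside routing. A set of strings is *substring-free* if none of its members occurs inside another.

COROLLARY 7. *For fixed $k$, each of the following problems has a PTAS.*

(i) *Given a shortest common superstring of a substring-free set, find one for a substring-free set obtained by adding or removing at most $k$ strings.*

(ii) *Given a job sequence of minimum makespan in a no-wait flow shop with any number of machines, find one after at most $k$ jobs are added, removed or given new processing times.*

Proof. We use the standard TSP formulations, in which $c(s,t)$ depends only on $s$ and $t$, and apply Theorem 6 with $m=1$.

In (i), the empty string is the depot, and $c(s,t)$ is the least number of letters that must be appended to $s$ to obtain a string ending in $t$. These costs are metric. A tour yields a superstring whose length is the cost of the tour. Conversely, ordering a substring-free set by first occurrences in a superstring of length $\ell$ yields a tour of cost at most $\ell$.

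In (ii), let $A_s(j)$ be the total processing time of job $s$ on the first $j$ machines. The depot is a job with zero processing times. For $s\ne t$ put $c(s,t)=\max_{j\ge1}(A_s(j)-A_t(j-1))$. The makespan of a sequence is the cost of the corresponding tour [20]. The triangle inequality follows from $A_t(j)\ge A_t(j-1)$. ∎

We now turn to tolerances.

THEOREM 8. *Fix $\varepsilon>0$ and $0<\delta<1$. Suppose that we are given a metric instance $(V,c)$ with at least three cities, an optimal tour $T$, and an ε-optimal tour $S$. Then we can compute in polynomial time lower estimates of all tolerances $\alpha_e,\beta_e$ of $S$, each with error at most $\delta z^*$. If $S$ is optimal, the relative errors are at most $\delta$. Thus $\mathrm{ASA}_{\varepsilon,\delta}$ is polynomially solvable for the metric TSP.*

Proof. Fix an arc $e=(u,v)$. Let $z^{\rm in}$ and $z^{\rm out}$ be the least costs of a tour containing $e$ and of a tour avoiding $e$. When $c_e$ changes by $x$, the optimal value becomes $\min\{z^{\rm out},z^{\rm in}+x\}$. Put

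$$D^{\rm in}=(1+\varepsilon)z^{\rm in}-c(S),\qquad D^{\rm out}=(1+\varepsilon)z^{\rm out}-c(S).$$

Both numbers are non-negative. Solving the inequality that defines ε-optimality gives

$$\begin{aligned}\beta_e&=D^{\rm out},&\alpha_e&=\min\{c_e,\ D^{\rm in}/\varepsilon\}&&\text{if }e\in S,\\ \beta_e&=\infty,&\alpha_e&=\min\{c_e,\ D^{\rm in}/(1+\varepsilon)\}&&\text{if }e\notin S.\end{aligned}\tag{9}$$

Removing $v$ from $T$ and reinserting it directly after a city $y$ adds at most $c(y,v)+c(v,y)\le z^*$ to the cost. The choices $y=u$ and $y\notin\{u,v\}$ show that $z^{\rm in},z^{\rm out}\le2z^*$.

Apply Theorem 5(a) with $U=V\setminus\{u,v\}$, $P=T[U]$, $k=2$, and accuracy $\delta'=\delta\min\{\varepsilon,1\}/(3+3\varepsilon)$. Here $\gamma=0$. Complete each listed system with at most two paths to a tour in all possible ways. For every tour $R$, one of these tours has the same arcs at $u$ and $v$ as $R$, and costs at most $c(R)+\delta'(z^*+c(R))$. So the best tours found with and without $e$ exceed $z^{\rm in}$ and $z^{\rm out}$, respectively, by at most $3\delta'z^*$.

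Subtracting $3\delta'z^*$ from their costs leads to lower estimates of $D^{\rm in}$ and $D^{\rm out}$ with error at most $\delta\min\{\varepsilon,1\}z^*$. Substitution in (9) proves the first claim. If $S$ is optimal, then $D^{\rm in},D^{\rm out}\ge\varepsilon z^*$, and the second claim follows. ∎

When no optimal tour is known, case (b) of Theorem 5 is still available.

THEOREM 9. *Suppose that the TSP can be approximated in polynomial time within a constant ratio $\rho$ on a class of metric instances closed under deleting cities. Then, for fixed $m\ge1$ and $0<\delta\le1$, an optimal $m$-plan can be approximated in polynomial time within the ratio $\rho+\delta$ on this class.*

Proof. Let $r$ be the depot and let $R$ be an optimal $m$-plan, of value $z'$. Joining its routes gives a tour of cost at most $mz'$, so we can find a tour $T$ with $c(T)\le\rho mz'$. Apply Theorem 5(b) with $U=V\setminus\{r\}$, $P=T[U]$, $k=m$, and accuracy $\delta/(\rho m+m)$. Connect the paths of each listed system with at most $m$ paths to the depot, and return the best plan. For $Q=R[U]$ we have $c(P)+c(Q)\le(\rho m+m)z'$. By (6), one of the plans has value at most $\rho z'+\delta z'$. ∎

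With Christofides' algorithm [8], this gives the ratio $3/2+\delta$ for symmetric metrics. For the class of all metrics, or of all symmetric metrics, Theorem 9 is tight up to $\delta$. To see this, glue $m$ copies of a TSP instance at one city, which serves as the depot, and route all travel between copies through it. There is an $m$-plan of value $z^*$. Conversely, a plan of value $\ell$ spends at most $\ell$ in some copy, and so yields a tour of cost at most $\ell$.

Three further observations show the limits of Theorems 6 and 8.

First, the running time in Theorem 8 cannot be polynomial in $1/\delta$ unless P = NP. It is NP-complete to decide whether a graph with a given Hamiltonian path has a Hamiltonian cycle [16], and we may assume that the ends of the path are not adjacent. Give cost 1 to both orientations of each edge and to the arc $e$ that closes the path, and cost 2 to all other arcs. The closed path is an optimal tour. By (9), $\beta_e=\varepsilon|V|$ if the graph is Hamiltonian, and $\beta_e\ge\varepsilon|V|+1$ otherwise.

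Second, $T$ cannot be dropped from the input of Theorem 8 unless P = NP. As in [10], the tolerances reveal the optimal value, since (9) gives

$$z^*=\min\Bigl\{c(S),\ \frac{c(S)+\min_{e\in S}\beta_e}{1+\varepsilon}\Bigr\}.$$

For symmetric costs and $\varepsilon=1/2$, a suitable $S$ is supplied by [8]. We could therefore estimate $z^*$ arbitrarily well, which is NP-hard [12].

Third, an optimal 2-plan is no substitute for the optimal tour in Theorem 6. Take any metric instance and any tour, of cost $C$. Attach a new city to the depot at distance $C$ in both directions, with all its other distances measured through the depot. It is optimal to send one salesperson to the new city and the other along the tour. Deleting the new city returns the arbitrary instance, about which this plan gives no information.

The last observation reflects a general weakness of min-max optima: they certify nothing about their cheaper parts. For min-max COPs this rules out an analogue of Theorem 8. The proof changes one cost at a time, in the manner of [11].

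THEOREM 10. *Let $0<\varepsilon<1$. Let $\Pi$ be a min-max COP whose costs can be chosen freely and for which a feasible solution can be found in polynomial time. If $\mathrm{ASA}_{\varepsilon,1/2}(\Pi)$ is polynomially solvable for costs in $\{1,2\}$, then $\Pi$ is polynomially solvable for all costs.*

Proof. Let $S$ be feasible, and call $X\subseteq G$ *sufficient* if it contains a feasible solution. Suppose that $X$ is not sufficient and $e\notin X$. We show how to decide whether $X\cup\{e\}$ is sufficient.

If $S\subseteq X\cup\{e\}$, it is. Otherwise give cost 1 to the elements of $X$ and cost 2 to all others. Every feasible solution has value 2, so $S$ is optimal. Moreover, $S$ keeps the value 2 when $c_e$ is lowered.

If $X\cup\{e\}$ is not sufficient, the optimal value also stays at 2, and $\alpha_e=2$. If it is sufficient, lowering $c_e$ to $y$ makes the optimal value equal to $y$ for $1\le y\le2$, and at most 1 for $y<1$. In this case $\alpha_e=2\varepsilon/(1+\varepsilon)<1$. An estimate in $[\alpha_e/2,\alpha_e]$ distinguishes the two cases.

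We can now test any set, by adding its elements to the empty set one at a time and stopping as soon as the result is sufficient. Given arbitrary costs, find the least cost $t$ for which $\{e:c_e\le t\}$ is sufficient. Delete elements from this set for as long as it can be kept sufficient. What remains is a feasible solution of value $t$, and it is optimal. ∎

Costs in $\{1,2\}$ are always metric. So Theorems 8 and 10 apply to the same tours on the same instances, and differ only in the objective. For $0<\varepsilon<1$, the tolerances of an optimal bottleneck tour cannot be estimated within a factor 2 in polynomial time unless P = NP. Those of an optimal min-sum tour can be estimated to any fixed accuracy. Hence, unless P = NP, the two objectives behave differently under approximation, although the exact results of [10], [11] and [17] treat them alike.

The algorithms are of theoretical interest only, since the exponent in Theorem 5 is doubly exponential in $1/\delta$. We do not know whether, for asymmetric costs, it can be made independent of $\delta$.
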